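# Simplifying Tree-Based Softmax Sampling through a Single Uniform Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a dual encoder calls for samples from a softmax over millions of targets. Monath et al. (2023) obtain exact samples by descending a cover tree or an SG tree, and they bound the time this takes. Their proof multiplies probabilities along a path, sums rejections over levels, and imports bounds on the branching of the tree. We give a proof with none of these steps. First, we show that one uniform random point decides an entire descent. Second, we read the outcome off that point in constant time. For base 2, which the original proof treats, and for all larger bases, this gives the stated running time with the expansion constant removed. The printed statement needs corrections: its restart probabilities can be negative, it omits the cost of depth if every level is visited, and it fails for bases near one. We give an example of each problem and prove corrected statements.

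## 1 INTRODUCTION

A dual encoder scores a query against a target by the inner product of their embeddings. The gradient of its cross-entropy loss contains an expectation under the softmax of these scores, so it is useful to sample that softmax without scoring every target.

The main sampling guarantee of Monath et al. (2023, §3.3) concerns their Algorithm 1. This rejection sampler starts from the clustering $\mathscr C_\ell$ at level $\ell$ of a tree with base $b$. They state that it samples the softmax exactly, in time

$$
\mathcal O\big(|\mathscr C_\ell|+\alpha^4e^{\beta b^{\ell+2}}\big)\ \text{ for cover trees},\qquad
\mathcal O\big(|\mathscr C_\ell|+\alpha^3e^{\beta b^{\ell+2}}\big)\ \text{ for SG trees}. \tag{1}
$$

Here $\beta$ is the inverse temperature and $\alpha\ge2$ is the expansion constant. Their argument, adapted from Zaheer et al. (2017), has two separate parts.

**Exactness.** The probabilities of rejecting and descending are multiplied along a path. The product is telescoped, and a fixed-point equation handles restarts.

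**Running time.** Rejections are estimated at each level, summed as a series, and multiplied by a quoted branching bound. The summation uses $\sum_{k\ge1}b^{-k}=1$, so it treats $b=2$.

In this paper, one observation replaces both parts. Our contributions are as follows.

**A single argument for exactness and time.** A round of the sampler gradually reveals one pair $(y,t)$, consisting of a target and a height. It returns $y$ exactly when $t$ is at most the unnormalized softmax weight of $y$. Drawing the pair first reduces the round to one comparison and gives expected time $\mathcal O(|\mathscr C_\ell|+e^{\beta b^{\ell+2}})$ for $b\ge2$ (Prop. 1). The whole proof is in §A.1.

**Corrections to the statement.** We repair the sampler's weights so that they define probabilities (§3.1). We show that (1) is false for an execution that visits every level, so a shortcut such as ours is necessary (Prop. 2). We also treat bases below 2 (Prop. 3). The proof of Prop. 1 uses neither of these two propositions.

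## 2 BACKGROUND

Fix a query $x$, a finite set of targets $\mathcal Y$, encoders $f_\theta,f_\phi$, and $\beta>0$. Write

$$
w(y)=\exp\big(\beta\langle f_\theta(x),f_\phi(y)\rangle\big),\qquad Z=\sum_{y\in\mathcal Y}w(y),\qquad P(y|x)=\frac{w(y)}{Z}.
$$

**Assumption 1 (Unit Norm).** Query and target embeddings have Euclidean norm one.

We identify targets with their embeddings and write $B(p,r)$ for the set of targets within distance $r$ of $p$. The *expansion constant* is the least $\alpha\ge2$ with $|B(p,2r)|\le\alpha|B(p,r)|$ for all targets $p$ and all $r\ge0$.

**Definition 1 (Cover Tree and SG Tree;** Beygelzimer et al., 2006; Zaheer et al., 2019**).** A tree with base $b>1$ is a sequence of partitions $\mathscr C_k$ of $\mathcal Y$ in which $\mathscr C_{k-1}$ refines $\mathscr C_k$. The children of a cluster are its parts one level down. Each cluster contains a *representative*, and every target is a representative at some level. Three properties hold.

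1. **Nesting.** A representative at level $k$ is also one at level $k-1$.
2. **Covering.** The representative of a level-$k$ cluster is within $b^k$ of those of its children.
3. **Separation.** Distinct representatives at level $k$ are at least $b^k$ apart. A cover tree requires this of all pairs, and an SG tree only of siblings.

Let $y$ belong to a level-$k$ cluster with representative $c$. Following representatives from $c$ down to $y$ travels a distance of at most $b^k+b^{k-1}+\cdots$. Hence

$$
\|f_\phi(y)-f_\phi(c)\|\le r_k:=\kappa b^k,\qquad \kappa=\frac b{b-1}. \tag{2}
$$

Monath et al. take the radius to be $b^k$, which is stronger than what Definition 1 guarantees. For trees with that stronger property we also allow $\kappa=1$.

Time means expected time. An inner product, an arithmetic operation, an exponential, an array access, and a uniform draw each cost one unit. As in the original sampler, the tree and its cluster sizes are available before the query. The depth-first traversal that computes the sizes also lists the targets so that each cluster is a contiguous block. Drawing a uniform member of a cluster therefore takes $\mathcal O(1)$ time.

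We use one standard data structure. Given $K$ positive weights, an *alias table* can be built in $\mathcal O(K)$ time. Each independent draw of an index, with probability proportional to its weight, then takes $\mathcal O(1)$ time (Walker, 1977; Vose, 1991).

## 3 EXACT SOFTMAX SAMPLES FROM A SINGLE UNIFORM POINT

This section describes the sampler, states the main result, and then examines its scope. The Supplement contains the proofs.

### 3.1 The Descending Sampler

Let $\mathcal C$ be a node at level $k\le\ell$ with representative $c$. Call it *fresh* if $k=\ell$ or if its parent has a different representative. The sampler offers $c$ as output only at a fresh node. The targets still available at $\mathcal C$ are therefore $\mathcal C^\circ=\mathcal C$ if it is fresh, and $\mathcal C^\circ=\mathcal C\setminus\{c\}$ otherwise.

Define the *cap* and the *mass* of $\mathcal C$ by

$$
u_{\mathcal C}=\min\big\{e^{\beta r_k}w(c),\ u_{\mathrm{parent}(\mathcal C)}\big\},\qquad A_{\mathcal C}=|\mathcal C^\circ|\,u_{\mathcal C},
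$$

omitting the parent's term at level $\ell$. Put $A=\sum_{\mathcal C\in\mathscr C_\ell}A_{\mathcal C}$.

> **Algorithm 1: Descending sampler**
>
> 1. Begin a round by drawing $\mathcal C\in\mathscr C_\ell$ with probability $A_{\mathcal C}/A$.
> 2. At a node $\mathcal C$ with representative $c$, do exactly one of the following.
>    - If $\mathcal C$ is fresh, **return** $c$ with probability $w(c)/A_{\mathcal C}$.
>    - Move to a child $\mathcal D$ with probability $A_{\mathcal D}/A_{\mathcal C}$, and repeat line 2.
>    - With the remaining probability, **restart** at line 1.

Monath et al. split line 2 into an acceptance test followed by a choice of child. Multiplying out their probabilities gives the same rule, with mass $|\mathcal C|e^{\beta b^k}w(c)$. Here we take the factor $\beta$ and the normalizers from their proof, which differs from their pseudocode.

Those masses do not always define probabilities. Take $b=2$, $\beta=1$, $\ell=-2$, and two targets that share a cluster at levels $-2$ and $-3$. Returning and descending then have total probability $\frac12e^{-1/4}+e^{-1/8}>1.27$.

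Our masses stop counting a representative once it has been offered, and they never let a cap rise during a descent. For $\kappa=1$, line 1 is unchanged. So is the probability $w(y)/A$ that the original proof assigns to returning $y$ in one round.

### 3.2 Executing a Round in Constant Time

Picture a column of height $u_{\mathcal C}$ above each target of $\mathcal C^\circ$. The mass $A_{\mathcal C}$ is the area of these columns, and the columns of a child fit inside those of its parent. A descent is then a sequence of questions about the location of one random point. We may draw that point at the start.

> **Algorithm 2: Direct execution of one round of Algorithm 1**
>
> 1. Draw $\mathcal C\in\mathscr C_\ell$ with probability $A_{\mathcal C}/A$.
> 2. Independently draw $y$ uniformly from $\mathcal C$ and $t$ uniformly from $[0,u_{\mathcal C}]$.
> 3. If $t\le w(y)$, **return** $y$. Otherwise **restart**.

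**Proposition 1 (Main Result).** *Under Assumption 1, on any cover tree or SG tree, Algorithm 1 is well defined and returns a sample from $P(y|x)$. Its rounds can be executed by Algorithm 2, with the same starting clusters, restarts, and output. The expected time is then*

$$
\mathcal O\big(|\mathscr C_\ell|+e^{2\beta r_\ell}\big).
$$

*If $b\ge2$, or if $\kappa=1$ and $b\ge\sqrt2$, this is $\mathcal O(|\mathscr C_\ell|+e^{\beta b^{\ell+2}})$, which implies both bounds in (1).*

**Remark 1.** The target drawn in line 2 has law $Q(y)=u_{\mathcal C}/A$. This is also the Metropolis–Hastings proposal of Monath et al. Our proof gives $P/Q\le A/Z\le e^{2\beta r_\ell}$. For $\kappa=1$, this recovers their guarantee that $P/Q\le\gamma$ whenever $b^\ell\le\frac1{2\beta}\log\gamma$.

### 3.3 The Cost of Visiting Every Level

One could instead run Algorithm 1 node by node, computing the masses of all children of each visited node. The successful round must then travel all the way to its output, a cost that (1) leaves out.

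Let $h(y)$ count the nodes on the path from level $\ell$ to the first node represented by $y$. Put $\bar h=\sum_yP(y|x)h(y)$.

**Proposition 2.** *For $b=2$, node-by-node execution takes expected time*

$$
\mathcal O\big(|\mathscr C_\ell|+\alpha^3(e^{\beta b^{\ell+2}}+\bar h)\big)
$$

*on both kinds of tree. The term $\bar h$ cannot be dropped: there are instances with $\alpha=2$ and $\beta=\ell=|\mathscr C_\ell|=1$ for which $\bar h=\Omega(\log|\mathcal Y|)$.*

### 3.4 Bases Close to One

For small bases, $2r_\ell$ exceeds $b^{\ell+2}$. A power of $\alpha$ can then be traded for a smaller exponent.

**Proposition 3.** *Let $\kappa=1$, and let $j\ge2$ be an integer with $b^2\ge1+1/(2^j-2)$. Direct execution takes expected time $\mathcal O(|\mathscr C_\ell|+\alpha^je^{\beta b^{\ell+2}})$. No fixed $j$ gives this bound for all $b>1$.*

In particular, $j=3$ suffices for $b\ge1.081$, and $j=4$ suffices for $b\ge1.036$.

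## 4 RELATED WORK

**Sampling with Cover Trees.** The descending sampler originates in Canopy (Zaheer et al., 2017), and Monath et al. (2023) adapt it to the softmax. These are the closest works to ours. Monath et al. (§3.1 and §A.1) also describe the flat rejection rule used in Algorithm 2, crediting Canopy. They analyze it separately from the descent and state no running time for it. Our contribution is to identify the two samplers round by round and to deduce (1) from that identification.

**Rejection Sampling.** Drawing a uniform point under an envelope is classical (von Neumann, 1951; Devroye, 1986). Zhang (2026) uses such index–height pairs for weights known only up to intervals. Viewing a sequence of random choices as the gradual disclosure of one random object is the principle of deferred decisions (Motwani and Raghavan, 1995). The exactness of a descent through nested upper bounds is also known (Huber, 2006; Kuck et al., 2019), and our repaired masses are bounds of that kind.

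**Two-Level Softmax.** Bendada and Salha-Galvan (2026) also weight each cluster by its size, and then compute a softmax inside the chosen cluster. Their samplers have no rejection step and are approximate in general.

**Branching Bounds.** Beygelzimer et al. (2006, Lemma 4.1) show that a cover tree node has at most $\alpha^4$ children. The proof of Prop. 2 adapts their packing argument and uses Euclidean geometry to obtain $2\alpha^3$. Its sum over levels follows Monath et al.

## 5 CONCLUSION

A round of the descending softmax sampler is determined by one uniform point. Exactness and the expected number of rounds both follow by comparing two areas. Drawing the point directly also removes the branching factor and the depth of the tree from the running time.

---

# Supplemental Material

## A EXACT SOFTMAX SAMPLES FROM A SINGLE UNIFORM POINT

### A.1 Proofs for §3.2: Executing a Round in Constant Time

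*Proof of Proposition 1.* Let $y$ belong to a level-$k$ cluster $\mathcal C$ with representative $c$. Cauchy–Schwarz and (2) give $|\log w(y)-\log w(c)|\le\beta r_k$. Applying this to $\mathcal C$ and to its ancestors up to level $\ell$ yields

$$
w(y)\ \le\ u_{\mathcal C}\ \le\ e^{2\beta r_k}\,w(y). \tag{3}
$$

**One point makes every choice.** Give each node the region $\Omega_{\mathcal C}=\mathcal C^\circ\times[0,u_{\mathcal C}]$. Its area, under counting measure times length, is $A_{\mathcal C}$. The regions at level $\ell$ are disjoint, and their union $\Omega$ has area $A$.

By nesting, the sets $\mathcal D^\circ$ of the children of $\mathcal C$ partition $\mathcal C\setminus\{c\}$. Caps never rise, so $\Omega_{\mathcal C}$ contains the disjoint regions of its children. If $\mathcal C$ is fresh, then by (3) it also contains the segment $\{c\}\times[0,w(c)]$, which is disjoint from them. Thus the probabilities in line 2 of Algorithm 1 are the area fractions of disjoint parts of $\Omega_{\mathcal C}$, and the algorithm is well defined.

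A uniform point conditioned to lie in a region is uniform in that region. One uniform point $(y,t)\in\Omega$ can therefore make every choice of a round: select the region or segment containing it, and restart if there is none.

**The outcome is one comparison.** The round follows the nodes containing $y$. It ends no later than the first node represented by $y$, since $y$ is unavailable below it.

- If $t\le w(y)$, then (3) puts the point in the region of each of these nodes and in the segment of the last. The round returns $y$.
- If $t>w(y)$, the point lies in no segment. The round restarts.

Algorithm 2 draws exactly such a uniform point and makes exactly this comparison.

**Counting.** Rounds are independent, and each returns $y$ with probability $w(y)/A$. The output therefore has law $w(y)/Z$, and the expected number of rounds is $A/Z$. Summing (3) over all targets at level $\ell$ gives $A/Z\le e^{2\beta r_\ell}$.

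The level-$\ell$ masses and their alias table take $\mathcal O(|\mathscr C_\ell|)$ time to compute, after which each round of Algorithm 2 takes $\mathcal O(1)$. Finally, $2r_\ell\le b^{\ell+2}$ is equivalent to $2\kappa\le b^2$, which holds in both stated cases. ∎

### A.2 Proofs for §3.3: The Cost of Visiting Every Level

The lower bounds here and in §A.3 use one family of instances.

**Word instances.** Let $\mathcal Y=\{1,\dots,m\}^J$ with $m\ge2$. Take orthonormal vectors $e_v$ indexed by the nonempty prefixes $v$, and set

$$
f_\phi(y)=\sum_{i=1}^J\lambda_i\,e_{(y_1,\dots,y_i)},\qquad\text{where }\ \lambda_i^2+\dots+\lambda_J^2=4^{1-i}\ \text{ for each } i.
$$

These are unit vectors. Two words that first differ at position $i$ have inner product $1-4^{1-i}$ and distance $2^{3/2-i}$. A ball thus consists of the words with a given prefix. Doubling its radius shortens the prefix by at most one letter, so $\alpha=m$.

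Being at distance less than $b^k$ is an equivalence relation on words. Let its classes form level $k$, each represented by its lexicographically first word. This is both a cover tree and an SG tree, and it admits $\kappa=1$.

*Proof of Proposition 2.*

**Visits.** Drive each round by a point $(y,t)$ as in §A.1. By Wald's identity, the expected total number of visits is $A/Z$ times the expected number in one round. Equivalently, it is $1/Z$ times the integral over $\Omega$ of the number of visits.

Points with $t\le w(y)$ contribute $\bar h$. By (3), a point with $t>w(y)$ reaches level $k$ only if $t\le e^{2\beta r_k}w(y)$. By convexity of the exponential, such points contribute at most

$$
\sum_{k\le\ell}\big(e^{2\beta r_k}-1\big)\le\sum_{k\le\ell}2^{k-\ell}\big(e^{2\beta r_\ell}-1\big)\le2e^{\beta b^{\ell+2}}.
$$

**Children.** It remains to show that a node at level $k$ has at most $2\alpha^3$ children. Put $R=2^k$ and $s=\sqrt3R/7$. The representatives of the children are at least $R/2>2s$ apart, so their balls of radius $s$ are disjoint.

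Take any three of these representatives, and let $z_1,z_2,z_3$ be their offsets from the parent's representative. Then

$$
\sum_{i<i'}\|z_i-z_{i'}\|^2=3\sum_i\|z_i\|^2-\Big\|\sum_iz_i\Big\|^2\le9R^2,
$$

so two of them are within $\sqrt3R=7s$ of each other.

Choose the child representative $q$ with the smallest $|B(q,s)|$. Those within $7s$ of $q$ have their balls inside $B(q,8s)$, so they number at most $\alpha^3$. By the three-point fact, the remaining ones are pairwise within $7s$. Repeating the argument among them bounds their number by $\alpha^3$ too.

**Depth.** Take the word instance with $m=b=2$, $\beta=\ell=1$, $J\ge4$, and any query. Level $1-i$ has $2^i$ clusters for $0\le i\le J$. So only $2^{J-4}$ targets have $h(y)\le J-3$. Each has probability at most $e^22^{-J}$, and together they have probability at most $e^2/16<1/2$. Hence $\bar h\ge(J-3)/2$, whereas both bounds in (1) are constant. ∎

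### A.3 Proofs for §3.4: Bases Close to One

*Proof of Proposition 3.* Put $s=b^\ell/(2^j-2)$. Scan the level-$\ell$ representatives in order of decreasing weight, keeping each one that is more than $2s$ from all those already kept. Assign each cluster, with representative $c$, to a kept $p$ that is within $2s$ of $c$ and has $w(p)\ge w(c)$.

The clusters assigned to $p$ are disjoint subsets of $B(p,b^\ell+2s)=B(p,2^js)$. Their total size is therefore at most $\alpha^j|B(p,s)|$. The balls $B(p,s)$ are disjoint, and $w(p)\le e^{\beta s}w(y)$ for $y\in B(p,s)$. Hence

$$
A\le e^{\beta b^\ell}\alpha^j\sum_p|B(p,s)|\,w(p)\le\alpha^je^{\beta(b^\ell+s)}Z\le\alpha^je^{\beta b^{\ell+2}}Z.
$$

The expected number of rounds is $A/Z$, which proves the upper bound.

For the last claim, fix $j$ and take the word instance with $J=j+1$. Let $\ell$ be least with $b^\ell>\sqrt2$. Level $\ell$ then has a single cluster, with representative $c$. Set $f_\theta(x)=f_\phi(c)$ and $\beta=4^jJ\log m$.

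Every other target has weight at most $m^{-J}w(c)$, so $Z\le2w(c)$. Also $A=m^Je^{\beta b^\ell}w(c)$. Therefore

$$
\frac{A/Z}{\alpha^je^{\beta b^{\ell+2}}}\ \ge\ \tfrac12\,m^{\,1-4^jJ\,b^\ell(b^2-1)}.
$$

Since $b^\ell\le\sqrt2\,b$, the exponent is positive for every $b$ close enough to $1$. For such $b$, the ratio diverges as $m\to\infty$. ∎

## B LIMITATIONS

We prove (1) for the sampler with repaired masses, with its rounds executed directly. The examples in §3.1, §A.2, and §A.3 show that the statement cannot hold verbatim. We do not determine the smallest base for which (1) holds. Like the original analysis, ours assumes exact arithmetic and a tree that is valid for the current embeddings. It does not cover stale or approximately re-encoded targets.
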